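\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\BZ{\operatorname{Bz}^r}
\def\PGI{\operatorname{PGI}^r}
\def\Shift{\operatorname{S}^r}
\def\J{\operatorname{Jo}^r}
\def\SDP{\operatorname{SDP}^r}
\def\cA{\mathcal{A}}
\def\cT{\mathcal{T}}
\def\cP{\mathcal{P}}
\def\fW{\mathfrak{W}}
\def\fC{\mathfrak{C}}
\def\fG{\mathfrak{G}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}

\title[Local monotonicity and the Shift index]{The cost of local monotonicity for the Shift index in large games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \cite{FK} Freixas and Kurz asked what share the raw Banzhaf index needs in a convex combination with the raw Shift index if the result is to be locally monotonic on all weighted games with $n$ players. They computed this cost for $n\le 11$, gave a construction for general $n$, and left open whether it is tight.

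We show that their construction is beaten for $n=39$ and for all sufficiently large $n$. For all sufficiently large $n$ we determine the cost exactly, in terms of a maximum of explicit binomial sums. It equals $1-8\sqrt{\pi}\,(\sqrt n-\kappa+o(1))\,2^{-n}$, where $\kappa\approx 0.0689$ is defined by a theta function. The earlier construction gives $0$ in place of $\kappa$.

We also determine the asymptotic distance of the cost from $1$ for proper, strong and constant-sum weighted games and for complete simple games. We do the same for the Johnston and Shift Deegan-Packel indices on weighted and on complete simple games. Finally, we show that the rescaled polyhedron of locally monotonic combinations of the Banzhaf, Public Good and Shift indices on weighted games converges to an explicit quadrilateral.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
When a committee decides by weighted voting, the weights are a poor guide to the influence of its members, and power indices are used instead. An index is \emph{locally monotonic} if it never gives a player less than it gives a player of smaller weight. The indices of Banzhaf \cite{Banzhaf} and Johnston \cite{Johnston} have this property. The Public Good index \cite{Holler}, which counts only minimal winning coalitions, does not. Neither do the Shift index \cite{AF} and the Shift Deegan-Packel index \cite{AFM}, which count only those minimal winning coalitions in which no member can be exchanged for a weaker player. Whether this is a defect is disputed, see \cite{FM} and \cite{HN} for the two sides.

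Freixas and Kurz \cite{FK} made the question quantitative. They mix a non-monotonic index with a monotonic one, and call the least share of the latter that guarantees local monotonicity the \emph{cost of local monotonicity}. For the raw Banzhaf and Shift indices on weighted games they computed the cost for $n\le 11$ players by integer linear programming. They also gave a parametric construction which matches the computed values and shows that the cost tends to $1$ at least exponentially fast, and they raised the question whether this construction is always tight. For proper and for constant-sum games their general lower bounds have the form $1-O(1/n)$. For the Johnston and Shift Deegan-Packel indices they computed the cost for $n\le 8$, and for combinations of three indices they computed the polyhedron of admissible multipliers for $n\le 9$. We know of no later published improvement of these results on the two shift indices.

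In this paper we determine how far they can be improved for large $n$. The order of magnitude is the easy part. Sperner's theorem and the construction of \cite{FK} determine the distance of the cost from $1$ up to a factor $\sqrt2+o(1)$. It turns out that Sperner's bound is asymptotically attained by complete simple games, while on weighted games the construction has the right leading constant. The reason is a conflict between two requirements. To have many shift-minimal winning coalitions, a game needs many players in its weakest class. To keep two Banzhaf scores close, it needs this class to carry at most about half of the weight of the remaining players. The best compromise puts two thirds of the players into the weakest class.

Nevertheless the construction is not tight. We give a better game with $39$ players and identify the second-order term of the cost. We then prove that our games are exactly optimal for all sufficiently large $n$. The proof does not give an explicit bound on how large $n$ has to be.

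Section~\ref{sec_notation} fixes the notation and compares the scores of two players. The new games are given in Section~\ref{sec_family}, and their scores are estimated in Section~\ref{sec_sums}. In Section~\ref{sec_structure} we describe the games that are almost extremal. The main results, Theorems~\ref{thm_asymptotic} and~\ref{thm_exact}, follow in Section~\ref{sec_exact}. Section~\ref{sec_complete} treats complete simple games and the Shift Deegan-Packel index, and Section~\ref{sec_polyhedron} treats combinations of three indices. Section~\ref{sec_conclusion} concludes.

\section{Notation and the comparison of two players}
\label{sec_notation}

\noindent
A \emph{simple game} on $N=\{1,\dots,n\}$ is a monotone map $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise. We write $S+h$ for $S\cup\{h\}$ and $S-h$ for $S\setminus\{h\}$. Player $i$ \emph{dominates} $j$ if $v(X+i)\ge v(X+j)$ for all $X\subseteq N\setminus\{i,j\}$. If $j$ also dominates $i$, the two are \emph{equivalent}. If not, $i$ is \emph{stronger} and $j$ is \emph{weaker}. The game is \emph{complete} if any two players are comparable. It is \emph{weighted}, written $v=[q;w_1,\dots,w_n]$ with $w_h\ge0$, if $S$ wins exactly when $w(S):=\sum_{h\in S}w_h\ge q$. Weighted games are complete, and a weaker player has a strictly smaller weight.

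A game is \emph{proper} if no two complementary coalitions both win, \emph{strong} if no two both lose, and \emph{constant-sum} if it is proper and strong. We write $\fC$ for the complete games, $\fW$ for the weighted games, and $\fW^p$, $\fW^s$, $\fW^c$ for these three subclasses of $\fW$.

A member of a winning coalition is \emph{decisive} if the coalition loses without it. The coalition is \emph{minimal} if all its members are decisive. It is \emph{shift-minimal} if, in addition, it loses whenever a member is replaced by a weaker non-member. The raw Banzhaf index $\BZ_i$ counts the coalitions in which $i$ is decisive. The raw Public Good index $\PGI_i$ and the raw Shift index $\Shift_i$ count the minimal and the shift-minimal winning coalitions containing $i$, respectively. The raw Johnston index $\J_i$ and the raw Shift Deegan-Packel index $\SDP_i$ arise from $\BZ_i$ and $\Shift_i$ by counting each coalition $S$ with weight $1/\operatorname{dec}(S)$, where $\operatorname{dec}(S)$ is its number of decisive members.

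\begin{definition}[cf.\ \cite{FK}]
Let $\cP=(P^1,P^2)$ be $(\BZ,\Shift)$ or $(\J,\SDP)$ and let $\fG\subseteq\fC$. The \emph{cost of local monotonicity} $c_\cP(n,\fG)$ is the least $\alpha\in[0,1]$ such that, in every $n$-player game of $\fG$, the index $\alpha P^1+(1-\alpha)P^2$ gives each player at least as much as every player it dominates.
\end{definition}

In \cite{FK} the cost is considered for $\fG\subseteq\fW$. Admitting games with fewer than $n$ players would not change our theorems, since they show that $1-c_\cP(n,\fG)$ is asymptotically halved by each additional player.

\begin{definition}
A \emph{triple} $(v,i,j)$ consists of a complete game $v$ and two players such that $i$ is stronger than $j$. We put $M=N\setminus\{i,j\}$, $m=n-2$, and
\begin{align*}
\cT&=\{X\subseteq M: X+i\text{ wins and }X+j\text{ loses}\},\\
\cA&=\{X\subseteq M: X+j\text{ is a shift-minimal winning coalition}\}.
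\end{align*}
Further, $\Sigma_m=\binom{m}{\lfloor m/2\rfloor}$, $p=|\cA|/2^m$, and $\gamma=|\cA|/\Sigma_m$.
\end{definition}

We have $\cT\ne\emptyset$ and $\Sigma_m\sim 2^m\sqrt{2/(\pi m)}$. No member of $\cA$ contains another, so $\gamma\le1$ by Sperner's theorem \cite{Sperner}. Part (1) of the next lemma is the standard reason why the Banzhaf index is locally monotonic.

\begin{lemma}
\label{lem_compare}
The following hold for every triple.
\begin{enumerate}
\item $\BZ_i-\BZ_j=2|\cT|$.
\item If $X\subseteq M$ and $X+i$ is shift-minimal, then $X\in\cT$. Hence $|\cA|-|\cT|\le\Shift_j-\Shift_i\le|\cA|$. If $|\cT|=1$, then $\Shift_j-\Shift_i=|\cA|-1$.
\item $\J_i-\J_j\ge\sum_{T\in\cT}2/(|T|+2)$. If $\cT=\{T\}$, $T+h$ wins for all $h\in M\setminus T$, and $T-h+i+j$ loses for all $h\in T$, then $\J_i-\J_j=2/(|T|+1)$.
\item $\PGI_j-\PGI_i\le\sum_{T\in\cT}(m-|T|)$. If $\cT=\{T\}$ and $T+h+j$ is minimal winning for all $h\in M\setminus T$, then $\PGI_j-\PGI_i\ge m-|T|-1$.
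\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\BZ_i=\sum_{X\subseteq M}\big(v(X+i)-v(X)+v(X+i+j)-v(X+j)\big)$. Subtract the same expression for $j$.

(2) For the first claim replace $i$ by $j$. Now let $\cT=\{T\}$. We must show that $T+i$ is shift-minimal. By (1) no player lies strictly between $i$ and $j$. As $T+j$ loses, deleting $i$ or replacing it by a weaker player gives a losing coalition. If $h\in T$ is stronger than $j$, then $h$ dominates $i$, so $T-h+j+i$ loses too. Every other deletion or replacement gives $T'+i$, where $T\ne T'\subseteq M$ and $T'+j$ loses. Since $T'\notin\cT$, also $T'+i$ loses.

(3) Group the terms of $\J_i-\J_j$ by $X\subseteq M$ as in (1). A set $X\in\cT$ contributes $1/\operatorname{dec}(X+i)+1/\operatorname{dec}(X+i+j)$. A losing set $X$ for which $X+j$ wins contributes $1/\operatorname{dec}(X+i)-1/\operatorname{dec}(X+j)$. No other set contributes. A player $h\in X$ who is decisive in $X+i$ is decisive in the winning coalition $X+j$, and the converse fails only if $X-h\in\cT$. So the contributions of the second kind are non-negative. Under the additional assumptions they vanish, and $\operatorname{dec}(T+i)=\operatorname{dec}(T+i+j)=|T|+1$.

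(4) If $X+j$ is minimal winning, then $X+i$ fails to be so exactly when $X-h\in\cT$ for some $h\in X$. If $X+i$ is minimal winning and $X\notin\cT$, then so is $X+j$.
\end{proof}

All our indices treat equivalent players equally. So, whenever the maximum below is positive,
\begin{equation}
\label{eq_odds}
c_\cP(n,\fG)=\frac{\omega}{1+\omega},\qquad\text{where}\quad
\omega=\omega_\cP(n,\fG)=\max\frac{P^2_j(v)-P^2_i(v)}{P^1_i(v)-P^1_j(v)}
\end{equation}
and the maximum runs over all triples with $n$ players and $v\in\fG$.

Asymptotic statements refer to sequences with $m\to\infty$. In proofs of upper bounds we pass to subsequences freely, so that bounded quantities converge.

\section{A parametric family and lower bounds for the cost}
\label{sec_family}

\noindent
We start from the construction of \cite[Lemma~10]{FK}, but leave the ratio of its two small weights and the sizes of the two classes free. For integers $k,\ell\ge1$ and real $\rho\ge2$ let
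$$
L(k,\ell,\rho)=\sum_{a=0}^k\binom ka\binom{\ell}{\lfloor\rho a\rfloor+1}.
$$

\begin{lemma}
\label{lem_family}
Let $w_A,w_B$ be coprime positive integers such that $\rho=w_A/w_B$ satisfies $2\le\rho\le\ell-1$, and let
$$
v=\big[kw_A+\ell w_B+1;\ \ell w_B+1,\ \ell w_B,\ \overbrace{w_A,\dots,w_A}^{k},\ \overbrace{w_B,\dots,w_B}^{\ell}\big].
$$
Then $(v,1,2)$ is a triple with $|\cA|=L(k,\ell,\rho)$. If $w_B>k$, then $|\cT|=1$ and $\ell-1\le\PGI_2-\PGI_1\le\ell$. If $(w_A,w_B)=(\ell,k)$, then $|\cT|=2$. The game is proper if $\ell\le\rho k$ and strong if $\ell\ge\rho k$.
\end{lemma}

\begin{proof}
Let $X\subseteq M$ omit $a$ players of weight $w_A$ and contain $b$ players of weight $w_B$. Then $X+1$ wins iff $b\ge\rho a$, and $X+2$ wins iff $b>\rho a$. So $\cT$ is described by $b=\rho a$. This holds for $a=b=0$ and forces $w_B\mid a$, which gives the values of $|\cT|$.

If $X+2$ is minimal winning, then $b=\lfloor\rho a\rfloor+1$. Conversely, such a coalition exceeds the quota by less than $w_B$. Any two of the numbers $\ell w_B,w_A,w_B,0$ differ by at least $w_B$, so the coalition is shift-minimal. The case $a=0$ and Lemma~\ref{lem_compare}(4) give the claim on $\PGI$. The last claim follows from $w(N)=2q-1+w_B(\ell-\rho k)$.
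\end{proof}

A sufficiently small increase of $\rho$ does not change $L(k,\ell,\rho)$. So we can always arrange that $\rho$ is rational with denominator larger than $k$, and Lemma~\ref{lem_compare} and \eqref{eq_odds} give the following bound.

\begin{corollary}
\label{cor_lower}
For $n\ge7$ we have $c_{(\BZ,\Shift)}(n,\fW)\ge\frac{L_n-1}{L_n+1}$, where
$$
L_n=\max\big\{L(k,n-2-k,\rho):\ 1\le k\le n-6,\ 2\le\rho<3\big\}.
$$
\end{corollary}

To compute $L_n$ it suffices to test the fractions $\rho$ with denominator at most $k$. The construction of \cite{FK} is the case $(w_A,w_B)=(2k+3,k+1)$ with $2k+1\le\ell\le2k+3$. It has $|\cT|=1$ and $|\cA|=L(k,\ell,2)$.

\begin{example}
For $n=39$ the construction of \cite{FK} gives
$$
L(12,25,2)=12\,619\,936\,876.
$$
Now take $[765;391,390,34,\dots,34,15,\dots,15]$, with $11$ players of weight $34$ and $26$ players of weight $15$. The numbers $\lfloor 34a/15\rfloor+1$ for $0\le a\le 11$ are $1$, $3$, $5$, $7$, $10$, $12$, $14$, $16$, $19$, $21$, $23$, $25$. Hence
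\begin{align*}
L\big(11,26,\tfrac{34}{15}\big)&=2\Big(\tbinom{26}{1}+11\tbinom{26}{3}+55\tbinom{26}{5}+165\tbinom{26}{7}+330\tbinom{26}{10}+462\tbinom{26}{12}\Big)\\
&=12\,653\,826\,952.
\end{align*}
In both games the Banzhaf scores of players $1$ and $2$ differ by $2$. So the construction of \cite{FK} is not tight.
\end{example}

A ratio $\rho>2$ allows more players in the lighter class, which increases the central terms of the sum. The price is that $\lfloor\rho a\rfloor$ sometimes jumps by $3$. In the example both jumps lie away from the central terms. The next section quantifies this trade-off.

\section{Estimating the binomial sums}
\label{sec_sums}

\noindent
Let $\varphi_\sigma$ be the density of the centered normal distribution with standard deviation $\sigma$, and let $\varphi=\varphi_1$. For $\lambda>0$ and $\theta\in\mathbb{R}$ put
$$
\vartheta(\lambda,\theta)=\sum_{r\in\mathbb{Z}}\varphi\Big(\frac{r+\theta}{\lambda}\Big),\qquad
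H(\lambda)=\frac\lambda2-2\,\vartheta\big(\lambda,\tfrac12\big),\qquad
\kappa=\sup_{\lambda>0}H(\lambda).
$$
Numerically $\kappa\approx0.0689$, attained at $\lambda\approx0.152$. The proofs use only the following facts.

\begin{lemma}
\label{lem_theta}
\begin{enumerate}
\item We have $|\vartheta(\lambda,\theta)-\lambda|\le1$. Moreover $\vartheta(\lambda,\theta)\ge\vartheta(\lambda,\frac12)$, with equality only for $\theta\equiv\frac12\pmod 1$.
\item $H(\lambda)\le-\lambda/4$ for $\lambda\ge\frac14$.
\item The supremum $\kappa$ is positive and attained. Every maximizer $\lambda_0$ satisfies $\sum_{r}|\varphi'((r+\frac12)/\lambda_0)|<\frac1{32}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound follows by comparing the sum with an integral. With $z=e^{-2\pi^2\lambda^2}$, Poisson summation and Jacobi's triple product identity give
$$
\frac{\vartheta(\lambda,\theta)}{\lambda}=\sum_{r\in\mathbb{Z}}z^{r^2}\cos(2\pi r\theta)=\prod_{r\ge1}(1-z^{2r})\big(1+2z^{2r-1}\cos(2\pi\theta)+z^{4r-2}\big).
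$$
This proves (1) and shows that $\vartheta(\lambda,\frac12)/\lambda$ increases with $\lambda$. At $\lambda=\frac14$ this quotient exceeds $8\varphi(2)>\frac38$, which gives (2).

For $\lambda\to0$ we have $H(\lambda)\sim\lambda/2$. So $\kappa$ is positive and attained, and $\lambda_0<\frac14$. With $z_r=(r+\frac12)/\lambda_0$, the equation $H'(\lambda_0)=0$ reads $\sum z_r^2\varphi(z_r)=\lambda_0/4$. Since $|z_r|\ge1/(2\lambda_0)$, we get $\sum|z_r|\varphi(z_r)\le\lambda_0^2/2<\frac1{32}$.
\end{proof}

For the rest of this section let $k\sim m/3$, $\ell\sim2m/3$, and $\rho=2+\eps$ with $\eps\to0$. We allow $\eps\le0$ and $k+\ell<m$, as this is needed for the upper bounds. Put
$$
\nu=\frac{\sqrt k}2,\quad \tau=\frac{\sqrt\ell}2,\quad \sigma^2=\rho^2\nu^2+\tau^2,\quad s=\frac{\nu\tau}{\sigma},\quad \chi=\frac{\rho\nu^2}{\sigma^2},\quad\lambda=\eps s.
$$
Then $\sigma^2\sim m/2$, $s\sim\sqrt m/6$ and $\chi\to\frac13$. Completing the square gives
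\begin{equation}
\label{eq_product}
\varphi_\nu(x)\,\varphi_\tau(u-\rho x)=\varphi_\sigma(u)\,\varphi_s(x-\chi u)\qquad(x,u\in\mathbb{R}).
\end{equation}
Let $f_k(a)=2^{-k}\binom ka$. Given a real number $u$, define for $a\in\mathbb{Z}$
$$
x=a-\frac k2,\qquad b(a)=\Big\lfloor\frac\ell2+u-\rho x+\frac12\Big\rfloor,\qquad\delta(a)=b(a-1)-b(a),
$$
and put
$$
F(u)=\sum_{a:\ \delta(a)\ge2}f_k(a)f_\ell(b(a)),\qquad \theta=\frac{\ell+1}2+u-\eps\chi u .
$$
For $\eps\ge0$ the condition $\delta(a)\ge2$ always holds, and
\begin{equation}
\label{eq_LF}
L(k,\ell,\rho)=2^{k+\ell}F\big(\tfrac{1-d}2\big),\qquad\text{where } d=\ell-\rho k.
\end{equation}

\begin{lemma}
\label{lem_sum}
The following estimates hold, the first two uniformly in $u$.
\begin{enumerate}
\item If $\eps\le0$, then $F(u)\le\varphi_\sigma(u)(1+\chi\eps)+o(1/m)+O(|u|m^{-3/2})$.
\item If $\eps>0$, then
$$
F(u)=\varphi_\sigma(u)\Big(1+\frac\chi s\big(\lambda-\vartheta(\lambda,\theta)\big)\Big)+\frac{\operatorname{err}(u)}{m\sqrt{\pi m}},
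$$
where $\operatorname{err}(u)=O(1+\lambda+|u|)$.
\item Suppose that $\lambda$ tends to a maximizer $\lambda_0$ of $H$, that $u=o(\sqrt m)$, and that $\theta\to\frac12\pmod1$. Then $|\operatorname{err}(u)-K_1|\le\frac3{16}+o(1+|u|)$ for a constant $K_1$ that depends only on $\lambda_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F^*(u)$ be the same sum taken over all $a\in\mathbb{Z}$. The local limit theorem with correction terms \cite[Chapter~VII]{Petrov} states that, uniformly in $a$,
$$
f_k(a)=\varphi_\nu(x)\Big(1-\frac{\operatorname{He}(x/\nu)}{12k}\Big)+O(k^{-5/2}),\qquad \operatorname{He}(z)=z^4-6z^2+3.
$$
We apply it to $f_k$ and $f_\ell$. Since $b$ is injective,
$$
F^*(u)=\sum_a\varphi_\nu(x)\varphi_\tau\big(b(a)-\tfrac\ell2\big)+E_1+O(m^{-5/2}),
$$
where $E_1=O(m^{-3/2})$ collects the two sums that are linear in $\operatorname{He}$.

Write $b(a)-\frac\ell2=u-\rho x+e(a)$. Then $e(a)=\psi(\frac\ell2+u-\eps x)$, where the function $\psi(z)=\lfloor z+\frac12\rfloor-z$ is bounded, has period $1$, and is odd almost everywhere. We expand $\varphi_\tau$ around $u-\rho x$ up to order two. The remainders add up to $O(m^{-2})$.

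By Poisson summation, the sum of $\varphi_s$ over any translate of $\mathbb{Z}$ is $1+O(e^{-s^2})$. So by \eqref{eq_product} the terms of order zero add up to $\varphi_\sigma(u)+O(m^{-2})$. The terms of order two add up to
$$
E_3=\tfrac12\sum_ae(a)^2\varphi_\nu(x)\varphi_\tau''(u-\rho x)=O(m^{-3/2}).
$$
Differentiating \eqref{eq_product} in $u$ shows that the terms of order one add up to $E_2-\chi\varphi_\sigma(u)\sum_ae(a)\varphi_s'(x-\chi u)$, where
$$
E_2=\varphi_\sigma'(u)\sum_ae(a)\varphi_s(x-\chi u)=O(|u|m^{-3/2}).
$$
Put $g(a)=\varphi_s(x-\frac12-\chi u)$. Replacing $\varphi_s'(x-\chi u)$ by $g(a+1)-g(a)$ causes errors whose absolute values add up to $O(s^{-3})$. We sum by parts and use $e(a)-e(a-1)=\rho-\delta(a)$. With $\Theta=\sum_a(\delta(a)-2)g(a)$ this yields
\begin{equation}
\label{eq_master}
F^*(u)=\varphi_\sigma(u)\big(1+\chi(\eps-\Theta)\big)+E_1+E_2+E_3+O(m^{-2}).
\end{equation}

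(1) Here $\delta(a)\in\{1,2\}$. Let $I=\{a:\delta(a)=1\}$, so that $\Theta=-\sum_{a\in I}g(a)$. The set $I$ is empty for $\eps=0$, and otherwise its elements are at least $1/|\eps|-1$ apart. Hence $\sum_{a\in I}\varphi_\nu(x)=o(1)$ and $\sum_{a\in I}|g(a)-\varphi_s(x-\chi u)|=o(m^{-1/2})$. Using $\varphi_\tau'=O(1/m)$ and \eqref{eq_product} we get
$$
F^*(u)-F(u)=\sum_{a\in I}\varphi_\nu(x)\varphi_\tau(u-\rho x)+o(1/m)=\varphi_\sigma(u)|\Theta|+o(1/m).
$$
Subtract this from \eqref{eq_master} and use $\chi<1$.

(2) Here $F=F^*$, and $\delta(a)-2$ is the number of $r\in\mathbb{Z}$ for which $(r+\frac{\ell+1}2+u)/\eps$ lies in $[x-1,x)$. So $\Theta=\sum_r\varphi_s(y_r)$ for points $y_r$ with $|y_r-(r+\theta)/\eps|\le\frac12$. Therefore
\begin{equation}
\label{eq_rounding}
\Big|\Theta-\frac{\vartheta(\lambda,\theta)}s\Big|\le\frac1{2s^2}\sum_r\max\Big\{|\varphi'(z)|:\Big|z-\frac{r+\theta}\lambda\Big|\le\frac1{2s}\Big\}=O\Big(\frac{1+\lambda}m\Big).
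\end{equation}
Insert this into \eqref{eq_master}.

(3) Now $\eps u\to0$, so $\frac\ell2+u\to0\pmod1$. In the variable $z=x/s$ we thus have $e(a)=\psi(o(1)-\lambda z)$. The expressions $m^{3/2}E_1$ and $m^{3/2}E_3$ are Riemann sums in $z$ with Gaussian decay. Since $u/\tau\to0$, they converge to integrals that depend only on $\lambda_0$. Let $K_1$ be $\sqrt\pi$ times the sum of these integrals. The sum in $E_2$ tends to $\int\psi(-\lambda_0z)\varphi(z)\,dz=0$, so $E_2=o(|u|m^{-3/2})$. By Lemma~\ref{lem_theta}(3) the bound in \eqref{eq_rounding} is at most $(\frac{18}{32}+o(1))/m$. In \eqref{eq_master} it is multiplied by $\chi\varphi_\sigma(u)\sim1/(3\sqrt{\pi m})$, which gives the term $\frac3{16}$.
\end{proof}

We need two expansions of the main term. Let $t=m-k-\ell\ge0$ and $d=\ell-\rho k$. From $4\sigma^2=\rho m-(\rho-1)d-\rho t$ we get
\begin{equation}
\label{eq_sigma}
\sqrt{\pi m}\,\varphi_\sigma(0)=\sqrt{2/\rho}\,\Big(1+\frac{d+2t+o(|d|+t)}{4m}\Big).
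\end{equation}
Next suppose that $|d|+t=o(\sqrt m)$ and $\lambda\to\lambda_0$. Up to factors $1+o(m^{-1/2})$ we then have $k=m/(1+\rho)$ and $\ell=\rho k$, and therefore $\chi/s=2/\sqrt m$ and $s=\sqrt m/(6+2\eps)$. This gives $\eps=6\lambda/\sqrt m+(12\lambda_0^2+o(1))/m$, and hence
\begin{equation}
\label{eq_main}
\sqrt{2/\rho}\,\Big(1+\frac\chi s\big(\lambda-\vartheta(\lambda,\tfrac12)\big)\Big)=1+\frac{H(\lambda)}{\sqrt m}+\frac{K_2+o(1)}m
\end{equation}
for a constant $K_2$ that depends only on $\lambda_0$. We put $K(\lambda_0)=K_1+K_2$. Its value will cancel later.

\begin{lemma}
\label{lem_lower}
\begin{enumerate}
\item For every maximizer $\lambda_0$ of $H$,
$$
L_{m+2}\ge\frac{2^m}{\sqrt{\pi m}}\Big(1+\frac\kappa{\sqrt m}+\frac{K(\lambda_0)+\frac1{16}-o(1)}m\Big).
$$
\item For all large $m$ there are coprime $k\sim m/3$ and $\ell=m-k>2k$ with
$$
L(k,\ell,\ell/k)=\frac{2^m}{\sqrt{\pi m}}\Big(1+\frac{\kappa+o(1)}{\sqrt m}\Big).
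$$
\item If $k+\ell=m$ and $\ell=2k+O(1)$, then $L(k,\ell,2)=\frac{2^m}{\sqrt{\pi m}}\big(1+O(1/m)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take an even $\ell=\frac23(m+\lambda_0\sqrt m)+O(1)$, $k=m-\ell$, and $\rho=(\ell-1)/k$. Then $d=1$, so \eqref{eq_LF} uses $u=0$ and $\theta\equiv\frac12$. Also $\lambda=\lambda_0+O(m^{-1/2})$, so $H(\lambda)=\kappa+O(1/m)$. Combine Lemma~\ref{lem_sum}(2) and~(3) with \eqref{eq_sigma} and \eqref{eq_main}, and note that $\frac14-\frac3{16}=\frac1{16}$.

(2) Let $2m$ have $r$ distinct prime factors. By inclusion and exclusion, any $4^r+1$ consecutive integers include one that is coprime to $2m$, and $4^r=m^{o(1)}$. So we can choose $\ell=\frac23(m+\lambda_0\sqrt m)+o(\sqrt m)$ coprime to $2m$. With $\rho=\ell/k$ we have $d=0$, $u=\frac12$ and $\lambda\to\lambda_0$. As $\ell$ is odd, $\theta\to\frac12\pmod1$. Conclude as in (1).

(3) Use \eqref{eq_sigma} and \eqref{eq_master} with $\eps=\Theta=0$ and $u=O(1)$.
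\end{proof}

\section{Upper bounds and the structure of almost extremal games}
\label{sec_structure}

\noindent
The games of Lemma~\ref{lem_lower} have $\gamma\to1/\sqrt2$. We show that no weighted triples with $|\cT|\le2$ have a larger limit, and that all those reaching it resemble our games. Given a triple, let $B$ be the set of the weakest players of $M$, and let $\ell=|B|$. The players of $B$ are equivalent to each other and weaker than every player of $M\setminus B$.

\begin{lemma}
\label{lem_antichain}
If a sequence of triples satisfies $\ell/m\to\beta$ and $\gamma\to\gamma_0$, then $\gamma_0\le(4-3\beta)^{-1/2}$.
\end{lemma}

\begin{proof}
For $\beta=1$ this is Sperner's theorem. Otherwise order $2^M$ by letting a set decrease when a player is deleted, or when a player of $M\setminus B$ is replaced by one of $B$. Then $\cA$ is an antichain. By a theorem of Kleitman, Edelberg and Lubell \cite{KEL}, every finite poset has a largest antichain that is invariant under all automorphisms. Here such an antichain is a union of types $(a,b)=(|X\setminus B|,|X\cap B|)$. Two different types with $a\le a'$ and $a+b\le a'+b'$ contain comparable sets. So, with $k'=m-\ell$,
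$$
p\le\sum f_{k'}(a)f_\ell(b),
$$
where the sum runs over pairs whose values $a$ are distinct and whose values $b$ differ pairwise by at least $2$.

Pascal's rule gives $\sum f_\ell(b)\le\frac12$, which settles the case $\beta=0$. For $0<\beta<1$ put $\nu'=\sqrt{k'}/2$ and $\tau=\sqrt\ell/2$. Up to a total error $O(m^{-3/2})$ we may replace the two factors by $\varphi_{\nu'}(a-k'/2)$ and $\varphi_\tau(b-\ell/2)$. For $r\ge0$, the $(r+1)$st largest of the first factors is at most $\varphi_{\nu'}(r/2)$, and that of the second factors is at most $\varphi_\tau(r)$. By the rearrangement inequality,
$$
p\le\int_0^\infty\varphi_{\nu'}(r/2)\varphi_\tau(r)\,dr+O(1/m)=\sqrt{\frac2{\pi(4k'+\ell)}}+O(1/m).
$$
As $4k'+\ell=4m-3\ell$, the claim follows.
\end{proof}

For the rest of this section we consider a sequence of weighted triples with
\begin{equation}
\label{eq_setting}
|\cT|\le2,\qquad\gamma\to\gamma_0>\tfrac12,\qquad\ell/m\to\beta .
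\end{equation}
By Lemma~\ref{lem_antichain} we have $\beta>0$. By averaging we may assume that equivalent players have equal weights. The weight on $B$ is positive, since otherwise $p\le2^{-\ell}$. We scale it to $1$, so that all weights in $M$ are at least $1$.

Let $T$ be a heaviest member of $\cT$. Then $X+j$ wins iff $w(X)>w(T)$. Since $\cT$ is invariant under the permutations of $B$ and $|\cT|<\ell$, we have $B\subseteq T$ or $B\cap T=\emptyset$. We put
$$
\mu=w(T)+\tfrac12-\tfrac12w(M),\qquad y=\lim\frac{\max(|T|,m-|T|)}m,
$$
and note that $y\ge\beta$. From now on $X$ is a uniformly random subset of $M$. For $Z\subseteq M$ let $Y_Z=w(X\cap Z)-\frac12w(Z)$ and $V_Z=\sum_{h\in Z}w_h^2$. Every member of $\cA$ that meets $B$ has weight in $(w(T),w(T)+1]$. Hence
$$
p\le\tilde p+2^{-\ell},\qquad\text{where }\tilde p=\Pr\big(\mu-\tfrac12<Y_M\le\mu+\tfrac12\big).
$$

We use two classical facts. By the Berry--Esseen theorem \cite[Chapter~V]{Petrov}, the distribution function of $Y_Z$ differs from the centered normal one with variance $V_Z/4$ by $O(\max_{h\in Z}w_h/\sqrt{V_Z})$. By a theorem of Erd\H{o}s \cite{Erdos}, $Y_Z$ lies in a given interval of length less than $\min_{h\in Z}w_h$ with probability $O(|Z|^{-1/2})$.

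\begin{lemma}
\label{lem_weights}
Under \eqref{eq_setting} we have $\gamma_0\le\sqrt{(1-y)/y}$ and $\gamma_0\le1/\sqrt2$.
\end{lemma}

\begin{proof}
Let $G$ consist of the players of $M$ of weight at most $m^{1/4}$, let $G'=M\setminus G$, and let $\varsigma=\sqrt{V_G}/2$. Fix $B'\subseteq B$ of size $\lfloor\ell/2\rfloor$. The function $z\mapsto\Pr(z-\frac12<Y_{B'}\le z+\frac12)$ differs by $O(1/m)$ from a normal density whose total variation is $O(m^{-1/2})$. The Berry--Esseen error of $Y_{G\setminus B'}$ is $O(m^{-1/4})$. Conditioning on $Y_{G'}$ and integrating by parts, we obtain
\begin{equation}
\label{eq_local}
\tilde p=\E\,\varphi_\varsigma(\mu-Y_{G'})+O(m^{-3/4}).
\end{equation}
Since $p$ has order $m^{-1/2}$, this gives $\ell\le V_G=O(m)$. If $G'\ne\emptyset$, cut the real line into intervals of length $m^{1/4}$ and apply Erd\H{o}s' theorem to each. This bounds the expectation in \eqref{eq_local} by $O(|G'|^{-1/2}m^{-1/4})$. So $|G'|=O(\sqrt m)$ and $V_G\ge m-o(m)$. From \eqref{eq_local} we also get
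\begin{equation}
\label{eq_gamma}
\gamma\le\sqrt{m/V_G}\ \E\exp\big(-2(\mu-Y_{G'})^2/V_G\big)+o(1).
\end{equation}

The last expectation is thus at least $\gamma_0-o(1)$. As $\gamma_0>\frac12$, there is a $D=O(\sqrt m)$ with $\Pr(|Y_{G'}-\mu|\le D)>\frac12$. The symmetry of $Y_{G'}$ gives $|\mu|\le D$. No weight in $G'$ exceeds $2D$, as one sees by conditioning on all other players. The Berry--Esseen theorem now gives $V_{G'}=O(D^2)$. Hence $w(M)\le V_M=O(m)$ and $w(G')\le m^{-1/4}V_{G'}=o(m)$.

It follows that $w(G\cap T)$ and $w(G\setminus T)$ are both $\frac12w(M)+o(m)$, and that $\frac12w(M)\ge ym-o(m)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq_CS}
V_G\ge(1-o(1))\,\frac{w(M)^2}4\Big(\frac1{|T|}+\frac1{m-|T|}\Big).
\end{equation}
So $y<1$ and $V_G\ge(\frac y{1-y}-o(1))m$. With \eqref{eq_gamma} this proves the first claim. Together with Lemma~\ref{lem_antichain} we have $\gamma_0^{-2}\ge\max(4-3\beta,\frac y{1-y})$. Since $\beta\le y$, this maximum is at least $2$, with equality only for $\beta=y=\frac23$.
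\end{proof}

Now suppose that $\gamma_0=1/\sqrt2$. Let $A$ be the set of the weakest players of $M\setminus B$, let $k=|A|$, let $\rho$ be their common weight, and let $C=M\setminus(A\cup B)$. Fix a player $h_0\in A$. For $Z\subseteq M\setminus B$ put $b_Z=\lfloor w(T)-w(Z)\rfloor+1$. Then $Z+j$ together with $b$ players of $B$ wins iff $b\ge b_Z$.

\begin{lemma}
\label{lem_stability}
Assume \eqref{eq_setting} with $\gamma_0=1/\sqrt2$. Then the following hold.
\begin{enumerate}
\item Uniformly in $h\in C$, all but a fraction $o(1)$ of the sets $Z\subseteq(A\cup C)\setminus\{h_0,h\}$ satisfy $b_Z-b_{Z+h}\ge3$.
\item For large $m$, at most one player of $C$ has weight at most $\frac52$.
\item $k\sim m/3$, $\ell\sim2m/3$, $\rho\to2$, $\mu=o(\sqrt m)$, and $V_C=o(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the previous proof we must have $\beta=y=\frac23$. Then \eqref{eq_gamma} and \eqref{eq_CS} force $V_G\sim2m$ and $w(M)\sim4m/3$, and the expectation in \eqref{eq_gamma} tends to $1$. So we can take $D=o(\sqrt m)$, which gives $\mu=o(\sqrt m)$ and $V_M\sim2m$. Consequently
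\begin{equation}
\label{eq_near_two}
\sum_{h\in M\setminus B}(w_h-2)^2=V_M-4w(M)+4m-\ell=o(m).
\end{equation}
Moreover \eqref{eq_local} gives $\tilde p\le p+o(m^{-1/2})$.

Call $Z\subseteq M\setminus B$ \emph{good} if $0<b_Z<\ell$ and adding $b_Z$ players of $B$ to $Z$ gives a member of $\cA$. For $Z=X\setminus B$ we have $\tilde p=\E f_\ell(b_Z)$, and the good sets contribute $p+O(2^{-\ell})$ to this expectation. So the other sets contribute $o(m^{-1/2})$. The variable $b_Z-\ell/2=\mu-Y_{M\setminus B}+O(1)$ has second moment $O(m)$. By Chebyshev's inequality, $f_\ell(b_Z)$ is at least a positive constant times $m^{-1/2}$ outside an event of any prescribed positive probability. Hence $Z$ is good with probability $1-o(1)$.

(1) For almost all $Z$ in question, both $Z+h_0$ and $Z+h$ are good. Replacing $h_0$ by a player of $B$ must give a losing coalition, so $b_Z\ge b_{Z+h_0}+2$. Replacing $h$ by $h_0$ shows in the same way that $b_{Z+h_0}\ge b_{Z+h}+1$.

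(2) Let $h,h'\in C$ be distinct. By (1) there is a set $Z$ with $b_Z-b_{Z+h}\ge3$ and $b_{Z+h}-b_{Z+h+h'}\ge3$. This implies $w_h+w_{h'}>5$.

(3) For $w>\frac52$ we have $w^2\le25(w-2)^2$. So (2) and \eqref{eq_near_two} give $|C|\le V_C=o(m)$. Hence $k\sim m/3$, and \eqref{eq_near_two} gives $\rho\to2$.
\end{proof}

\section{Asymptotic and exact values for the cost of local monotonicity}
\label{sec_exact}

\noindent
Once the votes of the players in $C$ are fixed, we are in the situation of Section~\ref{sec_sums}. Averaging over these votes gives the second-order term.

\begin{proposition}
\label{prop_second}
Weighted triples with $|\cT|\le2$ satisfy, uniformly,
$$
|\cA|\le\frac{2^m}{\sqrt{\pi m}}\Big(1+\frac{\kappa+o(1)}{\sqrt m}\Big).
$$
\end{proposition}

\begin{proof}
It suffices to consider a sequence with $p\ge1/\sqrt{\pi m}$. Then $\gamma\to1/\sqrt2$ by Lemma~\ref{lem_weights}, so Lemma~\ref{lem_stability} applies. We use the notation of Section~\ref{sec_sums} with $t=|C|$ and with the random value $u=\mu-Y_C$. If $|X\cap A|=a$, then $b_{X\setminus B}=b(a)$. Suppose that $X\in\cA$, $a\ge1$, and $0<|X\cap B|<\ell$. Then $|X\cap B|=b(a)$, and replacing a player of $A$ by one of $B$ shows that $\delta(a)\ge2$. Hence
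\begin{equation}
\label{eq_average}
p\le\E F(u)+O(2^{-k}).
\end{equation}

The set $T$ restricts $d=\ell-\rho k$. We have $w(T)\le\rho k+w(C)$ if $B\cap T=\emptyset$, and $w(T)\ge\ell$ if $B\subseteq T$. By the definition of $\mu$ this means
\begin{equation}
\label{eq_d}
d\le\begin{cases}w(C)+1-2\mu&\text{if }B\cap T=\emptyset,\\ w(C)-1+2\mu&\text{if }B\subseteq T.\end{cases}
\end{equation}
In particular $d'=w(C)+1+2|\mu|-d$ is non-negative. Put
$$
Q=\E u^2=\mu^2+\frac{V_C}4,\qquad R=\frac{d+2t}4-Q,\qquad\Lambda=1+Q+d'.
$$
Then $|d|+t+Q=O(\Lambda)$ and $\Lambda=o(m)$. Lemma~\ref{lem_stability}(2) gives $w(C)+2t\le\frac34V_C+5$, and therefore
\begin{equation}
\label{eq_R}
R\le\frac32+\frac{|\mu|}2-\mu^2-\frac{V_C}{16}-\frac{d'}4\le2-\frac\Lambda4 .
\end{equation}
Since $\E u^4\le3Q^2$ and $2\sigma^2\sim m$, we have $\E e^{-u^2/(2\sigma^2)}=1-(1+o(1))Q/m$. With \eqref{eq_sigma} this gives
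\begin{equation}
\label{eq_gauss}
\sqrt{\pi m}\ \E\varphi_\sigma(u)=\sqrt{2/\rho}\,\Big(1+\frac{R+o(\Lambda)}m\Big).
\end{equation}

First let $\eps\le0$. Then $\sqrt{2/\rho}\,(1+\chi\eps)=1+(\frac1{12}+o(1))\eps\le1$. As $\E|u|=o(\sqrt m)$, Lemma~\ref{lem_sum}(1) together with \eqref{eq_average}, \eqref{eq_R} and \eqref{eq_gauss} gives
\begin{equation}
\label{eq_negative}
\sqrt m\,\big(\sqrt{\pi m}\,p-1\big)\le o(1).
\end{equation}

Now let $\eps>0$. Then $\sqrt{2/\rho}=1-(\frac32+o(1))\lambda/\sqrt m$ and $\chi/s\sim2/\sqrt m$. Moreover $\lambda-\vartheta(\lambda,\theta)$ is bounded, and $\sqrt{\pi m}\,\varphi_\sigma(u)$ tends to $1$ in mean. So Lemma~\ref{lem_sum}(2) gives in the same way
\begin{equation}
\label{eq_positive}
\sqrt m\,\big(\sqrt{\pi m}\,p-1\big)\le\frac\lambda2-2\,\E\vartheta(\lambda,\theta)-\frac\Lambda{5\sqrt m}+o(1+\lambda).
\end{equation}
By Lemma~\ref{lem_theta} the right-hand side is at most $H(\lambda)+o(1+\lambda)\le\kappa+o(1)$.
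\end{proof}

\begin{theorem}
\label{thm_asymptotic}
Let $\cP=(\BZ,\Shift)$. As $n\to\infty$,
\begin{align*}
c_\cP(n,\fG)&=1-8\sqrt\pi\,\big(\sqrt n-\kappa+o(1)\big)\,2^{-n}\qquad\text{for }\fG\in\{\fW,\fW^p,\fW^s\},\\
c_\cP(n,\fW^c)&=1-16\sqrt\pi\,\big(\sqrt n-\kappa+o(1)\big)\,2^{-n}.
\end{align*}
\end{theorem}

\begin{proof}
Let $U$ stand for any quantity of the form $\frac{2^m}{\sqrt{\pi m}}(1+\frac{\kappa+o(1)}{\sqrt m})$, so that $U\sim\Sigma_m/\sqrt2$. By \eqref{eq_odds} we must show that $\omega=U/2$ for the first three classes and $\omega=U/4$ for the last.

By Lemma~\ref{lem_compare} the quotient in \eqref{eq_odds} is at most $|\cA|/(2|\cT|)$. For $|\cT|\ge3$ this is at most $\Sigma_m/6<U/4$. For $|\cT|\le2$ Proposition~\ref{prop_second} applies. In a constant-sum game $\cT$ is closed under taking complements in $M$, so $|\cT|\ge2$. This proves the upper bounds.

For the lower bounds we use Lemma~\ref{lem_family}. The parameters of Lemma~\ref{lem_lower}(2) give a constant-sum game with $|\cT|=2$ and $|\cA|=U$. A small increase of $\rho$ gives a proper game with $|\cT|=1$ and the same value of $|\cA|$. The parameters in the proof of Lemma~\ref{lem_lower}(1) satisfy $\rho k<\ell$. After a small increase of $\rho$ they give a strong game with $|\cT|=1$ and $|\cA|=U$.
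\end{proof}

By Lemma~\ref{lem_lower}(3), the construction of \cite{FK} gives the first formula with $0$ in place of $\kappa$. As $\kappa>0$, it is tight for only finitely many $n$.

A single player in $C$ changes $|\cA|$ only by a relative amount of order $1/m$ if its weight is bounded. Our estimates are just precise enough to detect this.

\begin{theorem}
\label{thm_exact}
Let $\cP=(\BZ,\Shift)$. For all sufficiently large $n$,
$$
c_\cP(n,\fW)=c_\cP(n,\fW^s)=\frac{L_n-1}{L_n+1}.
$$
\end{theorem}

\begin{proof}
Suppose that the claim fails for infinitely many $n$. For each of them take a weighted triple attaining the maximum in \eqref{eq_odds}. By Corollary~\ref{cor_lower} this maximum is at least $(L_n-1)/2$, which exceeds $\Sigma_m/4$ for large $n$. So Lemma~\ref{lem_compare} gives $\cT=\{T\}$ and $|\cA|\ge L_n$. We keep the notation of the proof of Proposition~\ref{prop_second}.

By Lemma~\ref{lem_lower}(1), the left-hand side of \eqref{eq_negative} and \eqref{eq_positive} is at least $\kappa-o(1)$. So $\eps>0$, and by Lemma~\ref{lem_theta} we may assume that $\lambda$ tends to a maximizer $\lambda_0$ of $H$. We also get $\Lambda=o(\sqrt m)$, and $\theta\to\frac12\pmod1$ in probability.

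Hence Lemma~\ref{lem_sum}(3) applies uniformly on an event of probability $1-o(1)$. Outside this event we use $\operatorname{err}(u)=O(1+|u|)$ and the Cauchy--Schwarz inequality. Altogether $\E\operatorname{err}(u)\le K_1+\frac3{16}+o(\Lambda)$. We insert Lemma~\ref{lem_sum}(2) into \eqref{eq_average}, bound $\vartheta(\lambda,\theta)$ from below by $\vartheta(\lambda,\frac12)$, and apply \eqref{eq_gauss}, \eqref{eq_main} and $H(\lambda)\le\kappa$. The result is
$$
\sqrt{\pi m}\,p\le1+\frac\kappa{\sqrt m}+\frac{K(\lambda_0)+\frac3{16}+R+o(\Lambda)}m .
$$
Comparing with Lemma~\ref{lem_lower}(1) for the same $\lambda_0$ gives $R\ge-\frac18-o(\Lambda)$. By \eqref{eq_R} this forces $\Lambda=O(1)$, so
\begin{equation}
\label{eq_R_lower}
R\ge-\tfrac18-o(1).
\end{equation}

Next we show that, for large $m$, every $h\in C$ has $w_h>2.9$. Let $Z$ be a uniformly random subset of $(A\cup C)\setminus\{h_0,h\}$. The inequality $b_Z-b_{Z+h}\ge3$ says that the fractional part of $w(T)-w(Z)$ is less than $w_h-2$. Given $Z\cap C$, the number $w(T)-w(Z)$ is congruent modulo $1$ to a constant minus $\eps|Z\cap A|$. After centering, the latter variable converges to a normal one with standard deviation $\lim\eps\nu=\sqrt3\lambda_0>0$. So the fractional part exceeds $0.9$ with probability bounded away from $0$, uniformly in the constant. Lemma~\ref{lem_stability}(1) now gives $w_h>2.9$.

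Put $\Gamma=\frac14\sum_{h\in C}(w_h-2)(w_h+1)$. Then $\Gamma=0$ if $C=\emptyset$, and $\Gamma>\frac78$ otherwise. From \eqref{eq_d} we get
$$
R\le\begin{cases}\phantom{-}\frac14-\frac\mu2-\mu^2-\Gamma\le\phantom{-}\frac5{16}-\Gamma&\text{if }B\cap T=\emptyset,\\[2pt]
-\frac14+\frac\mu2-\mu^2-\Gamma\le-\frac3{16}-\Gamma&\text{if }B\subseteq T.\end{cases}
$$
For large $m$, inequality \eqref{eq_R_lower} leaves only the case $B\cap T=\emptyset$, $C=\emptyset$ and $\mu<\frac12$.

The set $T$ is invariant under the permutations of $A$, and it is non-empty because $w(T)\sim2m/3$. So $T=A$. As in Lemma~\ref{lem_family}, a member of $\cA$ that omits $a$ players of $A$ contains exactly $\lfloor\rho a\rfloor+1$ players of $B$. Since $2<\rho<3$, we obtain
$$
L_n\le|\cA|\le L(k,\ell,\rho)\le L_n.
$$
Thus $\omega_\cP(n,\fW)=(L_n-1)/2$. Finally $\ell-\rho k=1-2\mu>0$, so after a small increase of $\rho$ Lemma~\ref{lem_family} realizes this value by a strong game. This contradicts the choice of $n$.
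\end{proof}

For $7\le n\le11$ the values of $c_\cP(n,\fW)$ computed in \cite{FK} are attained by the construction given there. So the formula for $c_\cP(n,\fW)$ also holds in that range. Between these values and the range of Theorem~\ref{thm_exact} we have proved only the lower bound.

\begin{conjecture}
\label{conj}
For all $n\ge7$ we have $c_{(\BZ,\Shift)}(n,\fW)=\frac{L_n-1}{L_n+1}$.
\end{conjecture}

\section{Complete simple games and the Shift Deegan-Packel index}
\label{sec_complete}

\noindent
By Hoeffding's inequality, at most $2^{m+1}e^{-2m^{1/3}}$ subsets of $M$ have a size that differs from $m/2$ by more than $m^{2/3}$. So $\sum_{X\in\cA}1/(|X|+1)=(\gamma+o(1))\,2\Sigma_m/m$ for every triple. By Lemma~\ref{lem_compare}(2), this sum exceeds $\SDP_j-\SDP_i$ by an amount between $0$ and $|\cT|$. With Lemma~\ref{lem_compare}(3) we get
\begin{equation}
\label{eq_SDP}
\frac{\SDP_j-\SDP_i}{\J_i-\J_j}\le\begin{cases}\big(\gamma\,|T|/m+o(1)\big)\Sigma_m&\text{if }\cT=\{T\},\\ \big(\frac12+o(1)\big)\Sigma_m&\text{if }|\cT|\ge2.\end{cases}
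\end{equation}
The first line is an equality if the additional assumptions of Lemma~\ref{lem_compare}(3) hold.

\begin{theorem}
\label{thm_complete}
As $n\to\infty$,
\begin{enumerate}
\item $1-c_{(\BZ,\Shift)}(n,\fC)\sim4\sqrt{2\pi n}\;2^{-n}$,
\item $1-c_{(\J,\SDP)}(n,\fC)\sim2\sqrt{2\pi n}\;2^{-n}$,
\item $1-c_{(\J,\SDP)}(n,\fW)\sim4\sqrt{2\pi n}\;2^{-n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $1/\Sigma_m\sim2\sqrt{2\pi n}\,2^{-n}$. So we must show that $\omega/\Sigma_m$ tends to $\frac12$, $1$ and $\frac12$, respectively.

In (1) and (2) the upper bounds on $\omega$ follow from $\gamma\le1$, Lemma~\ref{lem_compare} and \eqref{eq_SDP}. For the lower bounds split $M$ into a set $A$ of $k=\lfloor m^{1/4}\rfloor$ players and a set $B$ of $\ell=m-k$ players, and let $r=\lfloor\ell/2\rfloor$. Let a coalition $S$ win iff
$$
B+i\subseteq S\qquad\text{or}\qquad\big(S\cap A\ne\emptyset\ \text{ and }\ |S|+|S\cap A|\ge r\big).
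$$
The players of $A$ are equivalent to each other, and so are those of $B+i$. A winning coalition stays winning if $j$ is replaced by a player of $B+i$, or if a player of $B+i$ is replaced by one of $A$. So the game is complete. We have $\cT=\{B\}$, and the additional assumptions of Lemma~\ref{lem_compare}(3) hold. Every coalition $S=X+j$ with $X\subseteq M$, $X\cap A\ne\emptyset$ and $|S|+|S\cap A|=r$ is shift-minimal. Hence
$$
|\cA|\ge\sum_{a=1}^k\binom ka\binom\ell{r-1-2a}\sim2^k\Sigma_\ell\sim\Sigma_m .
$$
As $|B|\sim m$, this gives both lower bounds.

For the upper bound in (3), by \eqref{eq_SDP} only the case $\cT=\{T\}$ with $\gamma\to\gamma_0>\frac12$ needs attention. There Lemma~\ref{lem_weights} gives
$$
\limsup\gamma\,|T|/m\le\gamma_0y\le\sqrt{y(1-y)}\le\tfrac12 .
$$
For the lower bound let $w$ be the odd number in $\{n-2,n-1\}$, and take the game $[2n-6;w,w,2,\dots,2,1]$ with $i=n-1$ and $j=n$. For odd $n$ this is the example proposed at the end of \cite[Section~6]{FK}. The members of $\cT$ are the subsets of $M$ of weight $2n-8$. By parity and $2w>2n-8$, the only one is the set $T$ of all $n-4$ players of weight $2$ in $M$. The additional assumptions of Lemma~\ref{lem_compare}(3) hold again. A coalition consisting of $j$, one player of weight $w$, and $(2n-7-w)/2$ players of $T$ meets the quota exactly, so it is shift-minimal. There are $(\frac12+o(1))\Sigma_m$ such coalitions.
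\end{proof}

\begin{corollary}
\label{cor_equal_division}
For all sufficiently large $n$ we have $c_{(\J,\SDP)}(n,\fW)>c_{(\BZ,\Shift)}(n,\fW)$.
\end{corollary}

\begin{proof}
Compare Theorem~\ref{thm_asymptotic} with Theorem~\ref{thm_complete}(3), and use $4\sqrt2<8$.
\end{proof}

\section{The limit shape of the polyhedron for three power indices}
\label{sec_polyhedron}

\noindent
Let $\mathbb{P}_n$ be the set of all convex multipliers $(\alpha_1,\alpha_2,\alpha_3)$ for which the index $\alpha_1\BZ+\alpha_2\PGI+\alpha_3\Shift$ is locally monotonic on the weighted games with $n$ players. By \cite[Section~7]{FK} it is a triangle for $n\le6$ and a quadrilateral for $7\le n\le9$. For large $n$ the games of Lemma~\ref{lem_family} force $\alpha_1>0$, and we rescale $\mathbb{P}_n$ to
$$
\Omega_n=\Big\{\Big(\frac{m\,\alpha_2}{2\alpha_1},\frac{\Sigma_m\,\alpha_3}{2\alpha_1}\Big):\ \alpha\in\mathbb{P}_n\Big\}.
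$$

\begin{theorem}
\label{thm_polyhedron}
Let $\Omega$ be the set of all $(\xi,\eta)\in\mathbb{R}_{\ge0}^2$ with $\xi+\frac12\eta\le1$ and $\frac23\xi+\frac1{\sqrt2}\eta\le1$, i.e.,
$$
\Omega=\operatorname{conv}\Big\{(0,0),\ (1,0),\ \Big(\frac{12-3\sqrt2}{14},\frac{2+3\sqrt2}7\Big),\ (0,\sqrt2)\Big\}.
$$
Then $(1-o(1))\,\Omega\subseteq\Omega_n\subseteq(1+o(1))\,\Omega$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Within $\mathbb{R}_{\ge0}^2$, the set $\Omega_n$ is described by one inequality $g_1\xi+g_2\eta\le1$ for each weighted triple, where
$$
g_1=\frac{\PGI_j-\PGI_i}{m\,|\cT|},\qquad g_2=\frac{\Shift_j-\Shift_i}{\Sigma_m|\cT|}.
$$
In Lemma~\ref{lem_family} take $k=1$, $w_B=2$, and the odd number $w_A\in\{\ell,\ell+1\}$. This gives $(g_1,g_2)\to(1,\frac12)$. By Lemmas~\ref{lem_family} and~\ref{lem_lower}(3), the construction of \cite{FK} gives $(g_1,g_2)\to(\frac23,\frac1{\sqrt2})$. This proves the second inclusion.

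For the first inclusion replace negative values of $g_1$ and $g_2$ by $0$. It suffices to show that every limit point $(g_1,g_2)$ is bounded coordinatewise by a point of the segment from $(1,\frac12)$ to $(\frac23,\frac1{\sqrt2})$. By Lemma~\ref{lem_compare}(4) we have $g_1\le1$, which settles the case $g_2\le\frac12$. Otherwise $|\cT|=1$ eventually and $g_2=\gamma_0$. Lemmas~\ref{lem_compare}(4) and~\ref{lem_weights} then give $g_2\le1/\sqrt2$ and $g_1\le y\le1/(1+g_2^2)$. The derivative of $z\mapsto1/(1+z^2)$ is at least $-1$, so
$$
g_1\le\tfrac23+\big(\tfrac1{\sqrt2}-g_2\big).
$$
Along the segment, the first coordinate decreases at the rate $\frac23(\sqrt2+1)>1$ as a function of the second. The claim follows.
\end{proof}

\section{Conclusion}
\label{sec_conclusion}

\noindent
For large weighted games the cost of local monotonicity of the raw Banzhaf and Shift indices is now known exactly. The violation constructed by Freixas and Kurz can be enlarged by a factor $1+(\kappa+o(1))/\sqrt n$ and by no more. Restricting to proper or strong games changes neither of the first two terms, while restricting to constant-sum games asymptotically doubles the admissible share of the Shift index. Admitting all complete simple games asymptotically divides this share by $\sqrt2$.

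It was suggested in \cite{FK} that passing to the equal division versions of the indices tends to lower the cost. By Corollary~\ref{cor_equal_division} the opposite holds for the Shift index in large weighted games. The games that are asymptotically worst for the Johnston and Shift Deegan-Packel indices may also look quite different, as the example with two very heavy players shows.

An effective version of Theorem~\ref{thm_exact} would be a first step towards Conjecture~\ref{conj}. For proper and constant-sum games, for complete simple games, and for the Shift Deegan-Packel index our results are only asymptotic, and exact formulas remain to be found.

\end{document}
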